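# A Short Proof of Consistency and FDR Control for Conservatively Estimated Rejection Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Signorovitch (2007) concerns rejection regions chosen from a fixed Vapnik-Chervonenkis class by maximizing a penalized count of rejections. It asserts that these regions are consistent, uniformly in the penalty. It also asserts that their estimated false discovery rates are asymptotically conservative, uniformly up to any penalty at which the limiting region has positive probability. The assumptions include completeness of the class, a continuous objective, unique maximizers and a uniformly convergent conservative estimate of the null frequency. We give a short proof, with distances between regions taken under a finite measure, as the original hypotheses require. The only empirical process result used is the Vapnik-Chervonenkis law of large numbers for sets. The error rate statements follow from a deterministic inequality and do not depend on consistency. The proof also allows ties among empirical maximizers, provided, for consistency over unbounded penalties, that regions incurring no penalty are negligible.

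## 1 Introduction

When thousands of genes are tested for differential expression, power can be gained by letting the data choose the rejection region. For instance, genes may be grouped by overall expression level and each group given its own p-value threshold. The false discovery rate (FDR) is then estimated from the data that chose the thresholds, and one needs to know that the estimate survives this selection.

Theorem 3 of Signorovitch (2007) provides this assurance for *conservatively-estimated optimal* (CEO) rejection regions. Its original proof uses a bracketing theorem to handle the estimated number of false discoveries. It obtains consistency from an argmax theorem, a monotonicity proposition and a separate argument for large penalties. FDR control is then deduced from consistency and monotonicity.

Three observations give a more direct route.

First, the estimated number of false discoveries in a region is, up to the error in the null frequency, the conditional mean of a count in a simulated null sample. The law of large numbers that handles the real counts therefore handles the estimated ones.

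Second, the fraction of hypotheses rejected by a CEO region is at least the value of the objective it maximizes. This bounds the denominator of the FDR estimate, wherever the region happens to lie.

Third, dividing the objective by the penalty $\lambda$ replaces the range $1\le\lambda<\infty$ by part of the compact interval $0\le 1/\lambda\le 1$. Small and large penalties can then be treated together.

Section 2 describes the model and Section 3 defines the regions. Section 4 states the theorem and compares its conditions with the original ones. Section 5 checks the conditions for groupwise thresholds. Earlier work is reviewed in Section 6, the scope of the argument is discussed in Section 7, and the complete proof is in the Appendix.

## 2 The Probabilistic Setting

Let $(y_i,h_i)$, $i\ge1$, be independent realizations of a pair $(Y,H)$ with law $\mathcal P$. The vector $Y\in\mathbb R^n$ is observed. The indicator $H\in\{0,1\}$ is hidden, and $H=0$ means that the null hypothesis is true. Write $\mathbb P_m$ for the empirical measure of $y_1,\dots,y_m$.

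A statistic $S=S(Y)$ is *null-sufficient* if the law of $Y$ given $S=s$ and $H=0$ is a known probability kernel $P_0(\cdot\mid s)$. For a Borel set $\Gamma$ and a measurable function $\eta$ with values in $[0,1]$, put
$$v(\Gamma,\eta)(y)=P_0(\Gamma\mid S(y))\,\eta(S(y)).$$
If $\pi_0(s)=\mathcal P(H=0\mid S=s)$, then $\mathcal Pv(\Gamma,\pi_0)=\mathcal P(Y\in\Gamma,H=0)$. Because $\pi_0$ is generally not identifiable, CEO testing uses a conservative substitute $\pi_0^u$ and an estimate $\widehat\pi_0^u$ of it, both with values in $[0,1]$.

## 3 Rejection Regions and Their Error Rates

Everything can be expressed through three measures and their sample versions:
$$
\begin{aligned}
\mu(\Gamma)&=\mathcal P(Y\in\Gamma), &\mu_m(\Gamma)&=\mathbb P_m\Gamma,\\
\varphi(\Gamma)&=\mathcal P(Y\in\Gamma,H=0), &\varphi_m(\Gamma)&=m^{-1}\textstyle\sum_{i\le m} I(y_i\in\Gamma,h_i=0),\\
\nu(\Gamma)&=\mathcal Pv(\Gamma,\pi_0^u), &\nu_m(\Gamma)&=\mathbb P_mv(\Gamma,\widehat\pi_0^u).
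\end{aligned}
$$
The true, realized and estimated false discovery rates of a region are
$$FDR=\frac{\varphi}{\mu},\qquad rFDR_m=\frac{\varphi_m}{\mu_m},\qquad \widehat{FDR}_m=\frac{\nu_m}{\mu_m},$$
each set to zero when its denominator vanishes.

Fix a class $\mathcal G$ of Borel sets. For $\lambda\ge1$, the conservatively optimal region $\Gamma_\lambda$ and the CEO region $\widehat\Gamma_{\lambda,m}$ are maximizers over $\mathcal G$ of
$$Q_\lambda=\mu-\lambda\nu\qquad\text{and}\qquad\widehat Q_{\lambda,m}=\mu_m-\lambda\nu_m,$$
respectively. As in the original definition, the maxima are assumed to be attained. If $\widehat Q_{\lambda,m}$ has several maximizers, any one may be chosen.

## 4 Consistency and FDR Control

Let $\rho$ be a finite Borel measure on $\mathbb R^n$ and set $d(A,B)=\rho(A\triangle B)$. Uniqueness of a region always means uniqueness up to $d$-distance zero. We assume the following.

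**(C1)** $\mathcal G$ is a Vapnik-Chervonenkis (VC) class, with the usual measurability recalled in the Appendix. It contains $\emptyset$ and is complete under $d$.

**(C2)** $\sup_s|\widehat\pi_0^u(s)-\pi_0^u(s)|\to0$ almost surely, and $\varphi(\Gamma)\le\nu(\Gamma)$ for all $\Gamma\in\mathcal G$.

**(C3)** For each $\lambda\ge1$, $Q_\lambda$ is continuous on $(\mathcal G,d)$ and has a unique maximizer.

For consistency over unbounded $\lambda$, either of two further conditions suffices. The first is assumed by Signorovitch (2007), and the second is an alternative to it.

**(U)** Every $\widehat Q_{\lambda,m}$ has a unique maximizer.

**(Z)** If $\Gamma\in\mathcal G$ and $\nu(\Gamma)=0$, then $\rho(\Gamma)=0$.

**Theorem 1** *Assume (C1)–(C3), and fix $\lambda^*\ge1$ with $\mu(\Gamma_{\lambda^*})>0$. With probability one, as $m\to\infty$,*

a. $\sup_{1\le\lambda\le\Lambda}d(\widehat\Gamma_{\lambda,m},\Gamma_\lambda)\to0$ *for every finite $\Lambda\ge 1$, and under either (U) or (Z),* $\sup_{\lambda\ge1}d(\widehat\Gamma_{\lambda,m},\Gamma_\lambda)\to0$;

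b. $\limsup_m\,\sup_{1\le\lambda\le\lambda^*}\{FDR(\widehat\Gamma_{\lambda,m})-\widehat{FDR}_m(\widehat\Gamma_{\lambda,m})\}\le0$;

c. $\limsup_m\,\sup_{1\le\lambda\le\lambda^*}\{rFDR_m(\widehat\Gamma_{\lambda,m})-\widehat{FDR}_m(\widehat\Gamma_{\lambda,m})\}\le0$.

The proof is in the Appendix.

With (U), this is Theorem 3 of Signorovitch (2007), without its requirements that $\mathcal G$ be pathwise connected and contain the whole sample space. Three points in the original wording need interpretation.

1. The domination condition, equation (10) there, is printed with a supremum over $\mathcal G$, which $\Gamma=\emptyset$ satisfies trivially. The accompanying text and proof use the inequality for every $\Gamma$, as in (C2).
2. Parts b and c are printed as inequalities holding as $m\to\infty$. The original proof bounds their left sides by quantities tending to zero, which is the meaning given above.
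3. The original $d$ uses Lebesgue measure, and $\emptyset$ is required to be joined to the whole space by a path. This forces the whole space to have finite measure, since the regions at finite distance from $\emptyset$ form an open and closed set. Lebesgue measure must therefore be taken on a sample space of finite volume, for example after a change of coordinates. An arbitrary finite $\rho$ covers every such choice.

The alternative (Z) is useful because (U) is very restrictive: the Appendix shows that it prevents the CEO region from varying with $\lambda$. By contrast, (C2) implies (Z) whenever $\mathcal P(H=0)>0$ and $\rho$ is absolutely continuous with respect to the null law of $Y$.

Condition (Z) also follows from the assertion, used in the original proof, that $\Gamma_\lambda=\emptyset$ for large $\lambda$. Indeed, $\nu(\Gamma)=0$ gives $Q_\lambda(\Gamma)\ge0=Q_\lambda(\emptyset)$, and then $\rho(\Gamma)=0$ by uniqueness.

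## 5 Groupwise Thresholds in the Gaussian Problem

In the Gaussian applications of CEO testing, each observation yields a continuously distributed p-value $P\in(0,1]$ that is uniform given $S$ under the null. Partition the range of $S$ into $B_1,\dots,B_K$, with $\mathcal P(S\in B_k,H=0)>0$ for each $k$. Let $\mathcal G$ consist of the regions
$$\Gamma(r)=\bigcup_{k}\{S\in B_k,\ P\le r_k\},\qquad r\in[0,1]^K.$$
The empirical objective attains its maximum with each $r_k$ equal to zero or an observed p-value.

These regions are jointly measurable in $(r,y)$ and cut at most $(j+1)^K$ subsets from $j$ points. With $\rho$ the null law of $Y$, the distance $d$ is a weighted $\ell_1$ distance on $[0,1]^K$. This gives (C1).

For fixed $0\le\xi<1$, let $\pi_0^u$ take on $B_k$ the value
$$\pi_k=1\wedge\frac{\mathcal P(P>\xi\mid S\in B_k)}{1-\xi}\ \ge\ \mathcal P(H=0\mid S\in B_k),$$
and estimate it by sample proportions. Then (C2) holds, and hence so does (Z).

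Finally, if $F_k$ is the distribution function of $P$ given $S\in B_k$,
$$Q_\lambda(\Gamma(r))=\sum_k\mathcal P(S\in B_k)\{F_k(r_k)-\lambda\pi_kr_k\}.$$
Thus (C3), and with it all of Theorem 1, holds when each $F_k$ is strictly concave. This includes the case where some $F_k$ has infinite slope at zero, so that $\Gamma_\lambda$ is never empty.

## 6 Connections to Other Work

The procedure and the theorem are due to Signorovitch (2007), whose proof is the only earlier one we know. The plan of starting from uniform convergence of $\mu_m$ and $\nu_m$ is taken from there. Parts b and c extend the simultaneous conservative consistency of Storey *et al.* (2004) beyond a single p-value threshold. Durand (2019) proves asymptotic FDR control for a related groupwise procedure that maximizes the number of rejections.

Maximizing $\mu-\lambda\nu$ is an excess mass problem. Polonik (1995) proved the analogue of part a when $\nu$ is Lebesgue measure and need not be estimated; see also Cuevas *et al.* (2012, Section 5.2). The subsequence argument used below is standard for such results. Total boundedness of VC classes, and the idea of proving it by sampling, are due to Dudley (1978).

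The simulated sample also has familiar relatives. Averaging over an auxiliary sample inside a supremum is the first step of the usual symmetrization argument (van der Vaart and Wellner 1996, Section 2.3). Drawing null data given a sufficient statistic is known as co-sufficient sampling (see Barber and Janson 2022). The contribution here is to combine these elementary devices into a shorter proof of the CEO theorem.

## 7 Discussion

The proof needs no bracketing entropy, no equicontinuity of $v$ and no monotonicity of the CEO regions. Parts b and c use neither part a, nor completeness, nor finiteness of $\rho$, and inequality (3) below gives them an explicit form for finite $m$.

Independence enters only through Proposition 1. Theorem 1 therefore remains true under any dependence between tests for which the conclusion of that proposition holds. Like the original theorem, it concerns a fixed class $\mathcal G$.

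## 8 Appendix

A class of sets is a VC class when the number of subsets it cuts from any $j$ points is bounded by a polynomial in $j$. We use the following classical result, which is also the starting point of the original proof.

**The VC law of large numbers** (Vapnik and Chervonenkis 1971; see Dudley 1999). *Let $\mathcal C$ be a suitably measurable VC class, and let $R_m$ be the empirical measure of $m$ independent draws from a probability measure $R$. Then $\sup_{C\in\mathcal C}|R_m(C)-R(C)|\to0$ almost surely.*

Here and in (C1), either standard measurability condition will do: pointwise measurable or image admissible Suslin. Both hold for countable classes, pass from $\mathcal G$ to $\{\Gamma\times\{0\}:\Gamma\in\mathcal G\}$, and make the supremum measurable after completion.

Write $\|\cdot\|$ for the supremum norm over $\mathcal G$, and set
$$\varepsilon_m=\|\mu_m-\mu\|+\|\varphi_m-\varphi\|+\|\nu_m-\nu\|.$$

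**Proposition 1** *Under (C1) and (C2), $\varepsilon_m\to0$ almost surely.*

**Proof of Proposition 1.** The first two terms tend to zero by the VC law, applied to the sets $\Gamma$ and $\Gamma\times\{0\}$.

For the third, simulate a second sample. Given the data, draw $y_i'$ from $P_0(\cdot\mid S(y_i))$, and let $h_i'$ be $0$ with probability $\pi_0^u(S(y_i))$ and $1$ otherwise, all independently. Put
$$\varphi_m'(\Gamma)=m^{-1}\textstyle\sum_{i\le m}I(y_i'\in\Gamma,h_i'=0).$$
Unconditionally, the pairs $(y_i',h_i')$ are independent and identically distributed, and they fall in $\Gamma\times\{0\}$ with probability $\nu(\Gamma)$. Hence $\|\varphi_m'-\nu\|\to0$ almost surely, again by the VC law.

Let $E'$ integrate over the simulation with the data held fixed. Then $E'\varphi_m'(\Gamma)=\mathbb P_mv(\Gamma,\pi_0^u)$ for every $\Gamma$, so
$$\|\nu_m-\nu\|\le\sup_s|\widehat\pi_0^u(s)-\pi_0^u(s)|+E'\|\varphi_m'-\nu\|.$$
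The first term tends to zero almost surely by (C2). The second does so by conditional dominated convergence, since $\|\varphi_m'-\nu\|\le1$. ∎

**Proof of Theorem 1.** Fix a data sequence for which $\varepsilon_m\to0$. By (C3), the functions $\nu=Q_1-Q_2$ and $\mu=2Q_1-Q_2$ are continuous on $(\mathcal G,d)$.

*Step (i): Parts b and c.* Let $\Gamma\in\mathcal G$ have $\mu_m(\Gamma)>0$. Since $0\le FDR\le1$ and $\varphi\le\nu$, we have at $\Gamma$
$$FDR\cdot\mu_m\le\varphi+\|\mu_m-\mu\|\le\nu_m+\varepsilon_m,\qquad rFDR_m\cdot\mu_m\le\varphi+\|\varphi_m-\varphi\|\le\nu_m+\varepsilon_m. \tag{1}$$

Next, $q=Q_{\lambda^*}(\Gamma_{\lambda^*})$ is positive. Otherwise $\emptyset$ would also maximize $Q_{\lambda^*}$, and uniqueness together with continuity of $\mu$ would give $\mu(\Gamma_{\lambda^*})=0$. For $1\le\lambda\le\lambda^*$, since $\nu_m\ge0$,
$$\mu_m(\widehat\Gamma_{\lambda,m})\ge\widehat Q_{\lambda,m}(\widehat\Gamma_{\lambda,m})\ge\widehat Q_{\lambda,m}(\Gamma_{\lambda^*})\ge\widehat Q_{\lambda^*,m}(\Gamma_{\lambda^*})\ge q-\lambda^*\varepsilon_m. \tag{2}$$
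As soon as $\lambda^*\varepsilon_m<q$, we may divide (1) by $\mu_m$ and apply (2). At every $\widehat\Gamma_{\lambda,m}$ with $1\le\lambda\le\lambda^*$ this gives
$$\max\{FDR,\ rFDR_m\}-\widehat{FDR}_m\le\frac{\varepsilon_m}{q-\lambda^*\varepsilon_m}. \tag{3}$$
The right side tends to zero, proving b and c.

*Step (ii): $(\mathcal G,d)$ is compact.* By completeness it suffices to show total boundedness. If this fails, there are $c>0$ and $A_1,A_2,\dots\in\mathcal G$ with $\rho(A_i\triangle A_j)>c$ for all $i\ne j$. These symmetric differences form a countable VC class, because taking pairs at most squares the number of subsets cut from a finite set. The VC law for $\rho/\rho(\mathbb R^n)$ then supplies a finite sample that meets every one of them. So the $A_i$ cut infinitely many different subsets from a finite set, which is impossible.

*Step (iii): Part a for bounded $\lambda$, and under (Z).* For $0\le t\le1$ put $L_t=t\mu-\nu$, which is jointly continuous in $t$ and the region. For $t>0$, the function $L_t=tQ_{1/t}$ has a unique maximizer. Condition (Z) says that $L_0=-\nu$ has one too. Let $T=[1/\Lambda,1]$, or $T=[0,1]$ under (Z).

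Suppose the asserted convergence fails. Then there are $c>0$ and, along a subsequence, points $t_m=1/\lambda_m\in T$ with $d(\widehat\Gamma_{\lambda_m,m},\Gamma_{\lambda_m})\ge c$. By compactness we may assume that
$$t_m\to t\in T,\qquad\widehat\Gamma_{\lambda_m,m}\to A\in\mathcal G,\qquad\Gamma_{\lambda_m}\to B\in\mathcal G,$$
so $d(A,B)\ge c$. The region $\widehat\Gamma_{\lambda_m,m}$ maximizes $t_m\mu_m-\nu_m$, which is uniformly within $\varepsilon_m$ of $L_{t_m}$. Hence, for every $\Gamma\in\mathcal G$,
$$L_{t_m}(\widehat\Gamma_{\lambda_m,m})\ge L_{t_m}(\Gamma)-2\varepsilon_m,\qquad L_{t_m}(\Gamma_{\lambda_m})\ge L_{t_m}(\Gamma).$$
In the limit both $A$ and $B$ maximize $L_t$, contradicting uniqueness.

*Step (iv): Part a under (U).* This case reduces to $\lambda=1$. Fix $m$. Two CEO regions with the same value of $\mu_m$ have the same value of $\nu_m$, since otherwise the one with larger $\nu_m$ could never be a maximizer. As $\mu_m$ takes at most $m+1$ values, some finite list of regions contains a maximizer for every $\lambda$.

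Each region on the list is a maximizer on a closed set of $\lambda$'s, and by (U) the function $\lambda\mapsto d(\widehat\Gamma_{\lambda,m},\widehat\Gamma_{1,m})$ is constant on that set. This function is therefore continuous on $[1,\infty)$ with finite range, so it is identically zero.

Letting $m\to\infty$ for each fixed $\lambda$ and using Step (iii) gives $d(\Gamma_\lambda,\Gamma_1)=0$. Consequently
$$\sup_{\lambda\ge1}d(\widehat\Gamma_{\lambda,m},\Gamma_\lambda)=d(\widehat\Gamma_{1,m},\Gamma_1)\to0.\qquad∎$$
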